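# Finding Similar Users Deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract** In the user classification problem of Nisgav and Patt-Shamir, each of $n$ users holds hidden binary answers to $m$ queries. A group of at least $\alpha n$ identical users must receive a common label, and two such groups must be told apart if they differ on at least $d$ queries. We study the cost of this task when no error is allowed, for $1/n\le\alpha\le1/4$ and $1\le d\le\alpha m$. We prove that the deterministic number of queries per user is
$$\Theta\Big(\min\Big\{m,\ \frac md\log\frac1\alpha+\frac m{\alpha n}\log\frac md\Big\}\Big).$$
This is constant when $m=n$, $\alpha$ is fixed and $d=\Omega(n)$. In the same setting, however, the optimal deterministic number of rounds is $(1+o(1))\ln n/\ln\ln n$. With at most $Q$ queries per user it is $\Theta(\log n/\log Q)$, for every $Q$ between a large constant and $\ln n$. Our algorithms use input-independent disperser graphs, which we show to exist but do not construct explicitly.

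**Keywords** user classification · collaborative filtering · deterministic algorithms · dispersers · round complexity

## 1 Introduction

A system that groups its users by taste can ask each of them only a few questions. Nisgav and Patt-Shamir [11] proposed to compensate by sharing the search: different users try different queries, and a query that turns out to divide the population is then put to everyone. Their algorithm relies on random sampling. Only large groups of identical users have to be classified, the other users may answer arbitrarily, and it is the randomness of a sample that makes it representative.

Without randomness, the first few users asked about a query may all be atypical, so it is not clear that sharing the search helps at all. In this paper we determine how much it helps.

In the model, $n$ users have binary preference vectors of length $m$, and each user answers at most one query per round. A vector is *popular* if at least $\alpha n$ users hold it. The algorithm must keep the holders of each popular vector together, and separate popular vectors at distance at least $d$. For $m=n$ and $d<\alpha n$, the lower bound of [11] is $\Omega(\frac1\alpha\lceil\frac{\log1/\delta}{d}\rceil)$ queries per user, for error probability $\delta\ge3^{-\alpha n/2}$. At the smallest permitted error this is $\Omega(n/d)$. For zero error, the only upper bound given there is the trivial one, $m$.

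We show that for $m=n$, $\alpha\le1/4$ and $d\le\alpha n$, the deterministic query complexity is $\Theta(\min\{n,\frac nd\log\frac1\alpha\})$. The result extends to all $m$.

Time behaves differently. Take $m=n$, fixed $\alpha$ and $d=\Omega(n)$, where the bound stated in [11] is $O(1)$ rounds with error $n^{-\Omega(1)}$. We prove that a deterministic algorithm needs $(1-o(1))\ln n/\ln\ln n$ rounds, and we match this bound, including its leading constant. Even a randomized algorithm needs $\Omega(\log n/\log\log n)$ rounds if its error is $2^{-\Omega(n)}$.

*Related Work.* The problem, and the method of refining a partition by splitting on a controversial query, are from [11]. Our proofs do not use the theorems of that paper. Awerbuch et al. [2] give a randomized algorithm that reconstructs the popular vectors. Reconstruction solves classification with $d=1$, so by Theorem 1 below it needs $\Omega(m)$ queries per user deterministically.

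Black et al. [3] and Chakrabarty et al. [5] study the rounds needed to learn a partition. In [5] it is shown that, for an unknown number of parts, near-optimal query complexity takes $\Theta(\log n/\log\log n)$ rounds deterministically and four rounds with randomness. Their oracle reports whether two elements are in the same part. Here such a comparison could cost $m$ queries.

Several of our tools are standard. Lemma 1 is the probabilistic construction of dispersers, whose optimal degree was determined by Radhakrishnan and Ta-Shma [12]. The counting in Lemma 5 is in the style of Kővári, Sós and Turán [9]. Fixed committees, most of which are representative, were used by Bracha [4]. Paying for work by discarding elements that disagree goes back at least to Misra and Gries [10]. Testing fewer candidates on larger samples appears in [8] and, for derandomization, in [7]. The first stage of our last algorithm is a Johnson-type list-decoding argument (see [6]) applied to the encoding of Alon et al. [1].

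*Organization.* Section 2 contains the definitions and theorems. Section 3 gives three algorithms, and Section 4 gives the lower bounds.

## 2 Formal Statements of the Problem and Results

An instance assigns a vector in $\{0,1\}^m$ to each of $n$ users. A *type* is the set of all users holding a given vector, and it is *popular* if it has at least $\alpha n$ members. Distance means Hamming distance. Throughout, $1/n\le\alpha\le1/4$ and $d$ is a positive integer.

**Definition 1** A labeling of the users is an *$(\alpha,d)$-classification* if members of the same popular type have equal labels, and members of two popular types at distance at least $d$ have different labels.

In each round, an algorithm chooses at most one query for each user and then receives the answers. Its *time* is the worst-case number of rounds. Its *query complexity* is the worst-case number of queries put to a single user. Computation is free, and an algorithm may use a fixed table that depends only on its parameters. Our algorithms keep every type together, popular or not.

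Define
$$D=\frac md\ln\frac1\alpha+\frac m{\alpha n}\ln\frac md .$$
For $m=n$ and $d\le\alpha n$ the first term dominates, because $x/\ln x$ increases for $x\ge e$.

**Theorem 1** *For $d\le\alpha m$, the deterministic query complexity of $(\alpha,d)$-classification is $\Theta(\min\{m,D\})$.*

**Theorem 2** *Let $d\le m/2$.*

*(a) A deterministic $(\alpha,d)$-classification algorithm with time $R$ and query complexity $Q$ satisfies $(16Q)^{R+1}>\min\{n,m\}$.*

*(b) If $m=n$ and $n^{1/(R+1)}\ge16R$, then every randomized algorithm with time $R\ge1$ errs on some instance with probability at least $\exp(-8R\,n^{R/(R+1)}\ln n)$.*

**Theorem 3** *Let $m=n$ and $d\le\alpha n$.*

*(a) There is a deterministic $(\alpha,d)$-classification algorithm with time $O\big((\frac nd+\frac{\ln n}\alpha)\ln\frac1\alpha\big)$.*

*(b) There is a constant $C_\alpha$, depending only on $\alpha$, such that for every integer $Q\ge C_\alpha$ some deterministic $(\alpha,d)$-classification algorithm has query complexity at most $C_\alpha n/d+Q$ and time at most*
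$$C_\alpha\frac nd+Q+\Big(1+C_\alpha\frac{\ln\ln Q}{\ln Q}\Big)\frac{\ln n}{\ln Q}.$$

**Corollary 1** *Let $m=n$ and $d\le\alpha n$, and let $T$ be the optimal deterministic time.*

1. *If $d\le\alpha n/\ln n$, then $T=\Theta(\min\{n,\frac nd\ln\frac1\alpha\})$.*
2. *If $\alpha$ is fixed, then $T=\Theta(n/d+\ln n/\ln\ln n)$.*
3. *If $\alpha$ is fixed and $d=\Omega(n)$, then $T=(1+o(1))\ln n/\ln\ln n$. If, in addition, the query complexity is limited to $Q$, where $Q$ is between a sufficiently large constant and $\ln n$, then the optimal time is $\Theta(\ln n/\ln Q)$. It is $(1+o(1))\ln n/\ln Q$ when $Q\to\infty$.*

*Proof* The lower bounds follow from Theorems 1 and 2(a), since query complexity never exceeds time. For the upper bound in part 1, use Theorem 3(a) or ask all queries. For parts 2 and 3, apply Theorem 3(b) with parameter $\lfloor\ln n/(\ln\ln n)^2\rfloor$. Under a limit $Q$, use the minimum of this value and $\lfloor Q/2\rfloor$. □

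These results do not determine the optimal time when $\alpha\to0$ and $d$ is much larger than $\alpha n/\ln n$.

## 3 Algorithms

All three algorithms replace random samples by a fixed sequence of *committees*. A *layer* is a partition of the users into $b$ committees, some of which may be empty. A set of users *misses* a committee if it is disjoint from it.

**Lemma 1** *For all positive integers $b,\Lambda$ there are $\Lambda$ layers of $b$ committees each with the following property. If a real $0<x\le n$ and a positive integer $y$ satisfy*
$$y\ge4b\ln\frac{en}x\qquad\text{and}\qquad x\ge4b\ln\frac{e\Lambda b}y,\tag{1}$$
*then every set of at least $x$ users misses fewer than $y$ of the $\Lambda b$ committees.*

*Proof* Rounding $x$ up preserves (1), so assume that $x$ is an integer. We may also assume $y\le\Lambda b$. In each layer, place each user in an independent, uniformly random committee.

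A given set of $x$ users misses $y$ given committees with probability at most $e^{-xy/b}$. There are at most $e^H$ such choices, where
$$H=x\ln(en/x)+y\ln(e\Lambda b/y)\ge x+y .$$
By (1), $xy/b\ge2H$. Hence the total failure probability is at most $\sum_{x,y\ge1}e^{-x-y}<1$. □

Committees are used in order, layer by layer. To make the algorithms well defined, pad the sequence with empty committees. Our counts will show that the padding is never reached.

### 3.1 Algorithm `Sep_Scan`

The algorithm maintains a partition of the users into *cells*, starting with a single cell. The final cells are the labels. To *split* a cell on a query is to ask all its members that query and divide the cell by their answers. Each cell keeps its own position in the committee sequence, and its parts inherit this position. The *history* of a cell consists of the operations performed on it and on its ancestors.

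The difficulty is that a query can look controversial for a long time without leading to a useful split. When this happens, we *deactivate* the users who made it look controversial. All users start active. Inactive users stay in their cells and take part in splits, but are no longer asked as committee members. Deactivation pays for the wasted work, and we will show that it never removes most of a popular type.

Formally, a *dismissal* of a query $q$ in a cell specifies a *losing answer* and a nonempty *basis* of committees whose active members in the cell were asked $q$. It deactivates all these members who gave the losing answer, and possibly other users in the cell who gave that answer to $q$. In any history, each committee belongs to at most one basis.

**Lemma 2** *Suppose that*

1. *every set of at least $\alpha n/4$ users misses fewer than $y$ committees;*
2. *a dismissal with a basis of $t$ committees deactivates at most $\beta t$ users, where $\beta(y-1)\le\alpha n/2$;*
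3. *no dismissal deactivates more than $\alpha n/4$ users.*

*Then two popular types in the same final cell differ on at most $2(y-1)$ of the queries dismissed in its history.*

*Proof* Fix a popular type $A$. Splits never divide $A$, so we can follow the history of its cell. At any moment, the set $W$ of active members of $A$ misses the basis of every earlier dismissal in which the answer of $A$ lost. Indeed, a member of $W$ in such a basis would have been deactivated.

Suppose that some dismissal brings the number of inactive members of $A$ above $\alpha n/2$, and consider the first one. By assumption 3, $|W|\ge\alpha n/4$ immediately afterwards. The dismissals lost by $A$ so far therefore have at most $y-1$ basis committees in total. They deactivated at most $\beta(y-1)\le\alpha n/2$ users, and no other dismissal affects $A$. This is a contradiction.

So $A$ ends with at least $\alpha n/2$ active members, and hence loses at most $y-1$ dismissals. If two types differ on a dismissed query, one of them loses that dismissal. □

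The algorithm takes an integer budget $Q\le m$, and does not need to know $\alpha$ or $d$. It uses Lemma 1 with $\Lambda=Q$ and $b=\lceil2m/Q\rceil$, so that $2m\le\Lambda b\le3m$.

**Algorithm 1** `Sep_Scan`$(Q)$

For $q=1,\dots,m$ and for each current cell, repeat the following for $t=1,2,\dots$ until a split or a dismissal occurs.

1. Ask $q$ to the active members of the cell in the next committee.
2. Among the distinct users asked in these $t$ committees, let $\mu$ be the number who gave the rarer answer. Break ties arbitrarily.
3. If $\mu\ge n/Q$, split the cell on $q$.
4. Otherwise, if $\mu\le tn/m$, dismiss $q$, with the $t$ committees as basis, and deactivate those $\mu$ users.

*Proof of Theorem 1 (upper bound)* Let $Q=\lceil CD\rceil$ for a large absolute constant $C$. If $Q>m$, ask every user all queries. Otherwise run `Sep_Scan`$(Q)$.

Consider the history of a final cell. If a query uses $t$ committees, its final value of $\mu$ is at least $(t-1)n/m$, because $\mu$ is nondecreasing and the query was not dismissed earlier. Both a split and a dismissal reduce the number of active users in the cell we follow by at least $\mu$. Summing over the queries gives $\sum(t-1)\le m$, so the history uses at most $2m$ committees. It also contains at most $Q$ splits. Each user belongs to $Q$ committees, and therefore answers at most $2Q$ queries.

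For correctness, take $x=\alpha n/4$ and $y=\lceil d/2\rceil$. Condition (1) follows from
$$\frac d2\ge\frac{12m}Q\ln\frac{4e}\alpha\qquad\text{and}\qquad\frac{\alpha n}4\ge\frac{12m}Q\ln\frac{6em}d .$$
Both hold for large $C$, since $m/d\ge1/\alpha\ge4$. With $\beta=n/m$ we have $\beta(y-1)<nd/(2m)\le\alpha n/2$. Finally, $Q\ge4/\alpha$, so a dismissal deactivates fewer than $n/Q\le\alpha n/4$ users. Thus Lemma 2 applies.

If two popular types share a final cell, every query on which they differ was dismissed in its history. Their distance is therefore at most $2(y-1)<d$. □

### 3.2 Algorithm `Sep_Batch`

`Sep_Scan` consults one committee at a time. We now use a whole layer in each round. For the rest of Section 3, $m=n$ and $d\le\alpha n$. We write $\lfloor z\rfloor_2$ for the largest power of two not exceeding $z$.

Let $\ell=\ln(4e/\alpha)$ and $Q=\lceil C\ell(n/d+\alpha^{-1}\ln n)\rceil$, where $C$ is a large absolute constant. If $Q>n$, ask all queries. Otherwise set
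$$b=\lfloor n/Q\rfloor_2,\qquad\Lambda=5Q,\qquad y=\lceil4b\ell\rceil,\qquad h=\Big\lfloor\frac{\alpha n}{4y}\Big\rfloor .$$
Since $y\le5b\ell$, we have $\alpha n/(4y)\ge\alpha Q/(20\ell)\ge1$. Hence $h\ge\alpha n/(8y)$, and
$$\frac n{hb}\le\frac{40\ell}\alpha.\tag{2}$$

**Algorithm 2** `Sep_Batch`

Cells work in parallel. While at least $b$ queries have not been dismissed in its history, a cell lists $b$ of them and performs a *climb*. A climb runs the following steps for $t=1,2,4,\dots,b$.

1. Take a new layer and assign $t$ of its committees to each of the $b/t$ listed queries. Ask each query to the active members of the cell in its committees.
2. A query *passes* if each answer is given by at least $ht$ of these users. Otherwise it *fails*.
3. If more than half the queries fail, dismiss each failing query and end the climb. The basis of a dismissal is the query's $t$ committees, and the losing answer is one given by fewer than $ht$ of the users asked. Deactivate those users. If $t>1$, also deactivate $ht/2$ users who gave that answer to the query in the preceding round.
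4. Otherwise, if $t<b$, keep $b/(2t)$ passing queries in the list. If $t=b$, split on the single listed query.

*Proof of Theorem 3(a)* Fix a history. A climb that ends with dismissals at $t=1$ takes one round and dismisses more than $b/2$ queries. There are at most $2n/b\le4Q$ such climbs.

Every other climb removes at least $hb/4$ active users from the cell we follow. A split removes at least $hb$. For dismissals at $t>1$, the users chosen from the preceding round are distinct, since different queries had disjoint committees. They number at least $\frac b{2t}\cdot\frac{ht}2$. By (2) there are at most $160\ell/\alpha$ of these climbs, and each takes at most $\log_2n+2$ rounds. For large $C$, the total number of rounds, and hence of layers, is at most $5Q$.

Condition (1) holds for $x=\alpha n/4$, because $y\ge4b\ell$ and
$$4b\ln(e\Lambda b/y)\le(4n/Q)\ln(5n)\le\alpha n/4 .$$
A dismissal deactivates at most $2ht\le2hb\le\alpha n/4$ users, and $2hy\le\alpha n/2$. So Lemma 2 applies with $\beta=2h$. A final cell has fewer than $b$ undismissed queries. Two popular types in it are therefore at distance less than $b+2y\le11n\ell/Q\le d$. □

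### 3.3 Algorithm `Sep_Fast`

To match the leading constant of the lower bound, we cannot afford repeated climbs. Instead we first find approximations of all popular vectors. Then, for all distant pairs of approximations in parallel, we search for a query on which both are certainly right and give opposite answers.

In this subsection all constants may depend on $\alpha$, and $c>0$ is a sufficiently small constant. We assume that $Q<n$ and that $d$ exceeds a sufficiently large constant. In the other cases, asking all queries proves Theorem 3(b).

*First stage.* Let $r=\lceil\alpha d/100\rceil$. Apply Lemma 1 with $\lfloor cd\rfloor$ committees per layer and $\lceil n/\lfloor cd\rfloor\rceil$ layers. For small $c$, condition (1) holds with $x=\alpha^2n/4$ and $y=r$, since $d\ln(2en/r)=O(n)$. Ask query $i$ to committee $i$, for $i=1,\dots,n$. This takes $O(n/d)$ rounds.

Call a vector *plausible* if it agrees with all the recorded answers of at least $\alpha n$ users. Choose a maximal family of plausible vectors with pairwise distances at least $r$, and call its members *centers*. Finding them may take exponential computation, but requires no queries.

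**Lemma 3** *There are fewer than $2/\alpha$ centers, and every popular type is within distance $\alpha d/100$ of a center.*

*Proof* The users consistent with two different centers miss at least $r$ committees, so there are fewer than $\alpha^2n/4$ of them. Suppose there were $k=\lceil2/\alpha\rceil$ centers. Since $2\le k\alpha\le9/4$, inclusion–exclusion would give at least $k\alpha n-\binom k2\alpha^2n/4>n$ users.

A popular vector is plausible, so by maximality it is within distance $r-1$ of a center. □

*Second stage.* Let $P$ be the least power of two that is at least $2/\alpha^2$. It bounds the number of pairs of centers. Set
$$h=\Big\lceil\frac{8n}d\Big\rceil,\qquad y=\Big\lfloor\frac{\alpha n}{6h}\Big\rfloor_2,\qquad g=\Big\lfloor\frac Q{\ln^2Q}\Big\rfloor_2,\qquad s=\lceil\log_gy\rceil,$$
$$b=\Big\lfloor c\min\Big\{d,\frac n{\ln Q}\Big\}\Big\rfloor_2,\qquad w=\Big\lfloor\frac bP\min\Big\{1,\frac Q{12s}\Big\}\Big\rfloor_2 .$$
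Then $h\le9n/d$ and $\alpha d/108\le y\le d/192$. For large $d$ we have $b\ge cd/(2\ln d)\ge12Ps$. Thus $1\le w\le b\le y$, and $Pw$ divides $b$.

Take $Q$ layers of $b$ committees from Lemma 1. For small $c$ we have $y\ge4b\ln(4e/\alpha)$ and $4b\ln Q\le\alpha n/4$. Hence every set of at least $\alpha n/4$ users misses fewer than $y$ committees.

We run one *search* for each pair of centers $z,z'$ at distance at least $d/2$. Each round takes the next $Pw$ committees, which lie in one layer, and gives $w$ of them to each search.

Within a search, every user starts with two *tokens*, one for $z$ and one for $z'$. A user's answer *refutes* one of its tokens if the answer disagrees with that token's center. Let $t_j=g^j$ for $0\le j<s$, and put $t_s=y$ and $t_{-1}=1$. A *level-$j$ test* asks a query to $t_j$ new committees, with one of two outcomes.

- If at most $ht_j$ surviving tokens are refuted, all of them are destroyed and the query *passes*.
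- Otherwise exactly $ht_{j-1}$ of them are destroyed and the query is *dropped*.

Tests carried out in the same round are evaluated one after another. Put $k_j=\lceil w/t_j\rceil$, and note that $k_s=1$.

**Algorithm 3** `Sep_Fast`

1. Compute the centers.
2. In each search, let $B_0$ be the set of queries on which $z$ and $z'$ differ, and let $B_1,\dots,B_s$ be empty. Repeat the following until a query is certified.
   - Choose the largest $j$ with $|B_j|\ge k_j$.
   - Remove $k_j$ queries from $B_j$ and give each a level-$j$ test.
   - If $j<s$, put those that pass in $B_{j+1}$. A query that passes at level $s$ is *certified*.
3. Ask all users all certified queries, and label each user by its answers.

**Lemma 4** *Each search certifies a query after using at most $M=gd+\frac{g+1}{g-1}sw$ committees, in at most $M/w$ rounds.*

*Proof* For $j\ge1$, the set $B_j$ grows only when $|B_j|<k_j$. Hence at all times
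$$|B_j|\le k_{j-1}+k_j-1.\tag{3}$$
Since $\sum_jk_j\le\sum_jy/t_j\le2y$, the sets $B_1,\dots,B_s$ hold at most $4y$ queries together. At most $2n/h\le d/4$ queries are ever dropped. Therefore $|B_0|\ge d/4-4y\ge w=k_0$ at the start of every iteration, and a choice of $j$ always exists. A query is tested at most once per level, so the search ends by certifying a query.

We now count committees. A query dropped at level $j$ has used at most $2t_j\le2gt_{j-1}$ committees, and its last test destroyed $ht_{j-1}$ tokens. The dropped queries thus used at most $4gn/h\le gd/2$ committees. The certified query used at most $2y$.

A query left in $B_j$, for $j\ge1$, used at most $\frac g{g-1}t_{j-1}$ committees. By (3),
$$|B_j|\,t_{j-1}\le w+t_{j-1}+w/g,$$
where for $j=s$ we use $k_s=1$. Since $\sum_{j=0}^{s-1}t_j\le y$, these queries used at most $\frac{g+1}{g-1}sw+2y$ committees in all. The three contributions sum to at most $M$.

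Finally, an iteration uses $k_jt_j=\max\{w,t_j\}$ committees, which is a multiple of $w$. So every round of the search uses exactly $w$ committees. □

*Proof of Theorem 3(b)* We have $d/b=O(\ln Q)$. By Lemma 4, the number of layers used in the second stage is at most
$$PM/b+1\le O(Q/\ln Q)+Q/4+1\le Q .$$
The query complexity is therefore at most $O(n/d)+Q$.

Also $gd/w=O((Q+s)/\ln Q)$, so the second stage takes at most $O(Q/\ln Q)+(1+O(1/\ln Q))s$ rounds. The time bound follows from $s\le1+\ln n/\ln g$ and $\ln g\ge\ln Q-2\ln\ln Q-1$.

Identical users receive identical labels. Let $A,A'$ be popular types at distance at least $d$, and let $z,z'$ be centers within distance $\alpha d/100$ of them. These centers are at distance at least $d/2$, so they have a search.

Call a query *exceptional* if $A$ and $z$ differ on it. The $z$-tokens of $A$ can be destroyed only by tests of exceptional queries. Let $W$ be the set of members of $A$ that still hold their $z$-tokens. At any moment, $W$ misses every committee of every earlier test passed by an exceptional query.

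We claim that $A$ loses at most $\alpha n/2$ of its $z$-tokens. Otherwise, consider the first test after which it has lost more. A test destroys at most $hy\le\alpha n/6$ tokens, so $|W|\ge\alpha n/3$ at that moment. The tests passed by exceptional queries have therefore used fewer than $y$ committees in total. An exceptional query dropped at level $0$ destroys $h$ tokens. Any other exceptional query destroys at most $2h$ tokens per committee of the tests it passed. So the loss is at most
$$\frac{h\alpha d}{100}+2hy\le0.09\,\alpha n+\frac{\alpha n}3<\frac{\alpha n}2,$$
a contradiction.

Thus $|W|\ge\alpha n/2$ at the end. The certified query passed a test on $y$ committees, so it is not exceptional. Hence $A$ agrees with $z$ on it, and symmetrically $A'$ agrees with $z'$. Since $z$ and $z'$ differ on this query, $A$ and $A'$ get different labels. □

## 4 Lower Bounds

We first complete the proof of Theorem 1. The point is that even when all users are identical, the algorithm must rule out a second, distant type.

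**Lemma 5** *If $d\le m/4$, every deterministic $(\alpha,d)$-classification algorithm has query complexity $Q\ge\min\{m/8,\,D/36\}$.*

*Proof* Assume $Q\le m/8$, and let $a=\lceil\alpha n\rceil\le2\alpha n\le n/2$. On the all-zero instance, all users receive the same label. In this execution there cannot be a set $W$ of $a$ users and a set $X$ of $d$ queries such that no user in $W$ is asked a query in $X$. Otherwise, changing the entries in $W\times X$ to $1$ would preserve the execution and create two popular types at distance $d$.

In a universe of size $L$, a uniformly random set of size $j\le L/2$ avoids a fixed set of size $k\le L/4$ with probability at least $(1-2k/L)^j\ge e^{-4kj/L}$. We use this fact twice.

First choose $X$ at random. The expected number of users who are asked no query in $X$ is at least $ne^{-4Qd/m}$, and it must be less than $\alpha n$. Hence
$$Q>\frac m{4d}\ln\frac1\alpha .$$

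Next choose $W$ at random. At least $m/2$ queries are each put to at most $2nQ/m\le n/4$ users. So the expected number of queries put to no member of $W$ is at least $\frac m2e^{-8Qa/m}$, and it must be less than $d$. Hence
$$Q>\frac m{8a}\ln\frac m{2d}\ge\frac m{32\alpha n}\ln\frac md .$$
Together the two bounds give $D<36Q$. □

We turn to time. The adversary below makes every query look distinguishing, but withdraws any query whose audience grows too quickly. A withdrawal contradicts only a small fraction of the answers to that query, so it is cheap. If there are few rounds, every query that has not been withdrawn has a small audience. The adversary can then also withdraw all the queries of one chosen user, leaving that user's type undetermined.

Let $N=\min\{n,m\}$. Fix a set $U_0$ of $\lceil n/2\rceil$ users and a user $v\in U_0$, and let $U_1$ be the set of users outside $U_0$. Given a set $F$ of queries and a set $E\subseteq U_1\times F$, define two instances.

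- In $I_0(F,E)$, all users in $U_0$ have the zero vector. A user $u\in U_1$ answers $1$ to $q$ exactly when $q\notin F$ or $(u,q)\in E$.
- $I_1(F,E)$ is the same, except that $v$ answers $1$ exactly on the queries outside $F$.

**Lemma 6** *Let $d\le m/2$, and consider a deterministic algorithm with time at most $R$ and query complexity at most $Q$, where $Q\ge1$. Let $g\ge16Q$ be a real number with $g^{R+1}\le N$. Then the algorithm errs on $I_0(F,E)$ or on $I_1(F,E)$, for some $F,E$ with $|F|\le2NQ/g$ and $|E|\le2nQ/g$.*

*Proof* We may assume that no user is asked the same query twice. Put $K=n/N$, and let $c_i(q)$ be the number of users in $U_1$ who are asked $q$ in rounds $1,\dots,i$.

The adversary maintains a set $F_0$ of withdrawn queries, initially empty. After seeing the questions of round $i$, and before answering them, it adds to $F_0$ every $q$ with $c_i(q)>Kg^i$. Users in $U_0$ always answer $0$. A user in $U_1$ answers $0$ if the query is currently in $F_0$, and $1$ otherwise.

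If $q$ enters $F_0$ in round $i$, the number of $1$-answers it ever receives is
$$c_{i-1}(q)\le Kg^{i-1}<c_R(q)/g .$$
Since $\sum_qc_R(q)\le nQ$, the queries in $F_0$ receive at most $nQ/g$ such answers in total. Moreover, $|F_0|\le nQ/(Kg)=NQ/g$. A query that is never withdrawn receives at most $Kg^R\le n/g$ answers equal to $1$.

Let $F$ consist of $F_0$ and the queries put to $v$. Let $E$ be the set of pairs $(u,q)\in U_1\times F$ that were answered $1$. Then
$$|F|\le NQ/g+Q\le2NQ/g,\qquad|E|\le nQ/g+Q\cdot n/g=2nQ/g .$$
Both $I_0(F,E)$ and $I_1(F,E)$ agree with every answer given, so the algorithm outputs the same labels on them.

Let $B$ be the set of users in $U_1$ that occur in no pair of $E$. Since $n\ge g\ge16$, we have $|B|\ge\lfloor n/2\rfloor-n/8\ge n/4$. The members of $B$ share a vector at distance $m-|F|\ge7m/8\ge d$ from zero. In $I_0(F,E)$, the user $v$ belongs to the popular zero type, so its label must differ from that of $B$. In $I_1(F,E)$, it has the same vector as $B$, so the labels must be equal. The algorithm therefore errs on one of the two instances. □

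*Proof of Theorem 2* A correct algorithm has $Q\ge1$, so part (a) is Lemma 6 with $g=16Q$.

For part (b), take $Q=R$, $g=n^{1/(R+1)}$ and $\sigma=2nR/g$. The number of instances $I_0(F,E)$ and $I_1(F,E)$ with $|F|,|E|\le\sigma$ is at most
$$2(n+1)^\sigma(n^2+1)^\sigma\le n^{4\sigma}.$$
By Lemma 6, for every outcome of its coins the algorithm errs on one of these instances. By averaging, on some fixed instance it errs with probability at least $n^{-4\sigma}=\exp(-8R\,n^{R/(R+1)}\ln n)$. □

In particular, if $m=n$ is large and $R+1\le\ln n/(3\ln\ln n)$, the error probability is at least $e^{-8n/\ln n}$. Error $2^{-\Omega(n)}$ therefore requires $\Omega(\log n/\log\log n)$ rounds, even for parameters at which Theorem 1 gives zero error with a constant number of queries per user.
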